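\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Critical Exponent and Best Constant in the Reverse H\"older Inequality for Exponentials of BMO-Martingales with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent{\bf Abstract:}\quad This paper studies the reverse H\"older inequality for the Dol\'eans-Dade exponential of a real c\`adl\`ag martingale whose quadratic BMO norm is at most $B$ and whose jumps are at least $-a$, where $0<a<1$. The exponent in this inequality governs the estimates behind the risk-sensitive maximum principle of Lin and Shi, who left it undetermined in the presence of jumps. We prove that the inequality of order $p>1$ holds on this class if and only if $B<\Phi_a(p)$, where $\Phi_a$ is computed from an explicitly solvable linear delay equation. At $B=\Phi_a(p)$ we construct a martingale, driven by one Poisson process, whose exponential has an infinite $p$-th moment. The critical exponent is $1/B$ when $B\leqslant a$. For fixed $a$, its conjugate is of exact order $\exp\{B^2(-\ln(1-a)-a)/a^2\}$. Below the threshold the best constant is found and is attained. It equals $(1-B)^p/(1-pB)$ when $B\leqslant a$, and is given parametrically otherwise. As an application, $L^q$-estimates are obtained for linear backward stochastic differential equations with Poisson jumps whose coefficients generate a martingale of this class. The range of $q$ is sharp when the L\'evy measure is infinite.

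\vspace{2mm}

\noindent{\bf Keywords:}\quad BMO-martingale, Poisson jumps, reverse H\"older inequality, best constant, delay equation, stochastic Lipschitz BSDE

\section{Introduction}

The variational equations of a stochastic recursive control problem with a quadratic generator are linear {\it backward stochastic differential equations} (BSDEs) with unbounded coefficients. These coefficients generate a BMO-martingale $M$, and the equations are estimated through the reverse H\"older inequality for its Dol\'eans-Dade exponential:
\begin{equation}\label{RH}
\E\big[\mathcal{E}_T(M)^p\,\big|\,\F_\tau\big]\leqslant C\,\mathcal{E}_\tau(M)^p,\quad\mbox{for all stopping times }\tau\leqslant T.
\end{equation}
The larger $p$ is, the less integrability is required of the data. See Briand and Confortola \cite{BC08} and Delbaen and Tang \cite{DT10} for the estimates, and Hu et al. \cite{HJX22} for their use in the global maximum principle.

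For continuous martingales, Kazamaki \cite[Theorem 3.1]{Kaz94} proved \eqref{RH} under the explicit condition
\begin{equation}\label{Kazamaki}
\Vert M\Vert_{BMO}<\Big(1+\frac{1}{p^2}\ln\frac{2p-1}{2(p-1)}\Big)^{\frac12}-1.
\end{equation}
Sharp results of this type come from the Bellman function method. Vasyunin \cite{Vas04} found the sharp reverse H\"older inequality for Muckenhoupt weights on an interval, and Slavin and Vasyunin \cite{SV11} found the sharp integral John--Nirenberg inequality. Os\c{e}kowski \cite{Ose15} obtained sharp maximal estimates for continuous BMO-martingales.

For martingales with jumps, the theory goes back to Dol\'eans-Dade and Meyer \cite{DM77}, Kazamaki \cite{Kaz79} and Izumisawa et al. \cite{ISS79}. If $M\in BMO$ and $\Delta M\geqslant-1+\delta$ for some $\delta>0$, then \eqref{RH} holds for some $p>1$. Kazi-Tani et al. \cite{KPZ15} and Fujii and Takahashi \cite{FT18} state it in this form in their work on quadratic {\it BSDEs with Poisson jumps} (BSDEPs). For the related question of uniform integrability, Sokol \cite{Sok13} determined the optimal constants of Novikov-type criteria in terms of the lower bound on the jumps.

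Lin and Shi \cite{LS25} studied the global maximum principle for partially observed risk-sensitive control of forward-backward systems with Poisson jumps. Their estimates (Proposition 2.2 and Lemma 3.2 there) are stated in terms of the conjugate $q_*$ of a reverse H\"older exponent $p_*$. In Remark 2.2 they observe that no counterpart of \eqref{Kazamaki} is at hand to identify $p_*$ for c\`adl\`ag martingales.

In this paper we find the largest possible $p_*$. Write $a=1-\delta$ and $h=-\ln(1-a)$, and let $U_a$ be the continuous function determined by
\begin{equation}\label{U}
U_a(r)=(r^+)^2,\quad r\leqslant a;\qquad aU_a'(r)=U_a(r)-U_a(r-h)+a^2,\quad r\geqslant a.
\end{equation}
The exact replacement of the right-hand side of \eqref{Kazamaki} turns out to be
\begin{equation}\label{Phi}
\Phi_a(p)\coloneqq\bigg(\sup_{r\geqslant0}\Big\{\frac1pU_a'(r)-U_a(r)\Big\}\bigg)^{\frac12}.
\end{equation}
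The results compare with the earlier work as follows.

(1) In place of the existence of some exponent, as in \cite{ISS79,FT18,LS25}, we prove \eqref{RH} whenever $\Delta M\geqslant-a$ and $\Vert M\Vert_{BMO}<\Phi_a(p)$. For each $a$ and $p$ we construct a martingale with $-a\leqslant\Delta M\leqslant0$, $\Vert M\Vert_{BMO}=\Phi_a(p)$ and $\E\,\mathcal{E}_T(M)^p=\infty$. So the condition cannot be weakened, even at the endpoint (Theorem \ref{thm exponent}).

(2) We determine the best constant in \eqref{RH} for all subcritical parameters, together with a martingale that attains it (Theorem \ref{thm constant}). Unlike in \cite{Vas04,SV11,Ose15}, the extremal martingale has to choose the sizes of its jumps, and this is the source of the delay in \eqref{U}.

(3) For fixed $a$, the conjugate of the critical exponent is of exact order $\exp\{(h-a)B^2/a^2\}$, where $B$ is the bound on the BMO norm (Corollary \ref{cor}). It follows that \eqref{Kazamaki} does not remain a valid criterion for all martingales with jumps bounded away from $-1$.

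(4) For linear BSDEPs whose Brownian and jump coefficients generate such a martingale, we obtain an $L^q$-estimate with no loss of integrability for every $q>q_*$. If the L\'evy measure is infinite, the estimate fails in general at $q=q_*$ (Theorem \ref{thm BSDEP}). For these equations, this shows how far an estimate such as Lemma 3.2 of \cite{LS25} can be improved.

The upper bound follows Burkholder's method of special functions of a martingale and its running maximum \cite{Bur97}, and the BMO norm enters through the integration by parts familiar from Garsia's lemma \cite{DM82}. The new ingredients are the special functions, the inequality that they satisfy for all admissible jumps (Lemma \ref{lem key}), and the extremal martingales.

Section 2 states the problem and introduces the special functions. Section 3 contains the upper bound, the examples and the main theorems. Linear BSDEPs are treated in Section 4, and Section 5 concludes. Four deterministic lemmas are proved in the Appendix.

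\section{Problem formulation and preliminaries}

Fix a horizon $T>0$. All filtrations satisfy the usual conditions, and all martingales are real and c\`adl\`ag. For a square integrable martingale $M$ with $M_{0-}=M_0=0$, we use the norm of \cite[Definition 2.1]{FT18}:
\begin{equation}\label{BMO}
\Vert M\Vert^2_{BMO}\coloneqq\sup_\tau\Big\Vert\E\big[(M_T-M_{\tau-})^2\big|\F_\tau\big]\Big\Vert_\infty
=\sup_\tau\Big\Vert\E\big[[M]_T-[M]_{\tau-}\big|\F_\tau\big]\Big\Vert_\infty,
\end{equation}
where $\tau$ runs over the stopping times with values in $[0,T]$.

\begin{definition}
For $a\in(0,1)$ and $B>0$, let $\mathcal{M}(a,B)$ be the class of all such martingales, on arbitrary filtered probability spaces, with $\Vert M\Vert_{BMO}\leqslant B$ and $\Delta M\geqslant-a$. For $p>1$, let $C_p(a,B)\in[1,\infty]$ be the smallest constant for which \eqref{RH} holds for every $M\in\mathcal{M}(a,B)$.
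\end{definition}

The problem is to compute $C_p(a,B)$, and in particular to decide when it is finite. Since \eqref{BMO} gives $|\Delta M|\leqslant\Vert M\Vert_{BMO}$, we have
\begin{equation}\label{reduction}
\mathcal{M}(a,B)=\mathcal{M}(B,B),\quad\mbox{if }B\leqslant a.
\end{equation}
Throughout, $h\coloneqq-\ln(1-a)>a$.

\subsection{The threshold function}

Equation \eqref{U} is solved successively on intervals of length $h$, and $U_a\in C^1(\R)$. Explicitly, for $r\geqslant0$,
\begin{equation}\label{Erlang}
U_a(r)=\int_0^rw(r-s)\big[a^2-((a-s)^+)^2\big]ds,\qquad
w(r)\coloneqq\frac1a\sum_{0\leqslant j\leqslant r/h}\frac{1}{j!}\Big(\frac{jh-r}{a}\Big)^je^{\frac{r-jh}{a}}.
\end{equation}
Indeed, with $w=0$ on $(-\infty,0)$, termwise differentiation gives $aw'(r)=w(r)-w(r-h)$ for a.e. $r>0$, and $aw(0)=1$. Thus $w$ is the fundamental solution, while the bracket in \eqref{Erlang} equals $aU_a'(s)-U_a(s)+U_a(s-h)$. The sum is the one in Erlang's waiting time formula for the M/D/1 queue.

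\begin{lemma}\label{lem large p}
If $pa\geqslant1$, then $\Phi_a(p)=1/p$.
\end{lemma}

\begin{proof}
Put $v=U_a'/p-U_a$. On $[0,a]$, $v(r)=2r/p-r^2$ has its maximum $p^{-2}$ at $r=1/p$. For $r\geqslant a$, \eqref{U} and its derivative give
$$
av'(r)=\int_{r-h}^rv'(s)ds-a^2\leqslant p^{-2}-a^2+\int_a^rv'(s)^+ds\leqslant\int_a^rv'(s)^+ds.
$$
By Gronwall's inequality, $v'\leqslant0$ on $[a,\infty)$.
\end{proof}

\subsection{A family of special functions}

To obtain the best constant, we embed $U_a$ in a one-parameter family.

\begin{assumption}\label{A}
$p>1$, $0<a\leqslant1/p$ and $\theta\in[0,1]$.
\end{assumption}

Consider the scalar terminal value problem
\begin{equation}\label{n}
n'(y)=\frac{n(y)\,(1-n(y)-py)}{(1-y)(1-n(y))},\quad y\in[0,a],\qquad n(a)=\theta(1-pa).
\end{equation}
On the rectangle $[0,a]\times[0,1-pa]$ the right-hand side is smooth and nonnegative, and it vanishes for $n=0$. Hence \eqref{n} has a unique solution, which takes values in $[0,1-pa]$ and depends continuously on $\theta$. It is positive if $n(a)>0$, and identically zero otherwise. Set
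\begin{equation}\label{rho}
c\coloneqq\frac{2n(0)}{p(p-1)},\qquad\rho(y)\coloneqq\int_0^y\frac{1-z-n(z)}{(1-z)(1-n(z))}dz,\qquad r_1\coloneqq\rho(a).
\end{equation}
The integrand is positive, because $1-z-n(z)\geqslant(p-1)a$. Define a continuous function $u$ on $\R$ by
\begin{equation}\label{u}
\left\{
\begin{aligned}
u(r)&=ce^{pr},&&r\leqslant0,\\
u(\rho(y))&=y^2+\frac{2n(y)}{p(p-1)}\big(1+(p-1)y\big),&&0\leqslant y\leqslant a,\\
au'(r)&=u(r)-u(r-h)+a^2,&&r\geqslant r_1.
\end{aligned}
\right.
\end{equation}
If $\theta=0$, then $c=0$, $\rho(y)=y$ and $u=U_a$.

Let $y(r)$ be $0$ for $r\leqslant0$, $\rho^{-1}(r)$ for $0\leqslant r\leqslant r_1$, and $a$ for $r\geqslant r_1$. This Lipschitz function will be the extremal jump size. We also write
\begin{gather*}
k\coloneqq u''-u',\qquad v\coloneqq\frac1pu'-u,\qquad\ell(r)\coloneqq r+\ln(1-y(r)),\\
\mathcal{L}g(r)\coloneqq g(\ell(r))-g(r)+y(r)g'(r),\quad r>0,
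\end{gather*}
with $\mathcal{L}g(r)\coloneqq0$ for $r\leqslant0$. Note that $v=0$ on $(-\infty,0]$. The next four lemmas are proved in Appendices A--D.

\begin{lemma}\label{lem identities}
Under Assumption \ref{A}, $u\in C^1(\R)\cap C^2(\R\setminus\{0\})$ and $r_1<h$. For $r\in(0,r_1]$, writing $y=y(r)$ and $n=n(y)$, we have
\begin{equation}\label{first piece}
\ell(r)<0,\qquad u(\ell(r))=\frac{2n(1-y)}{p(p-1)},\qquad u'(r)=2y+\frac{2n}{p-1},\qquad k(r)=2(1-y).
\end{equation}
Moreover, for all $r$,
\begin{equation}\label{generator}
\mathcal{L}u(r)=y(r)^2,\qquad\mathcal{L}(u')(r)=0,\qquad\mathcal{L}v(r)=-y(r)^2.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem k}
Under Assumption \ref{A}, $0\leqslant k\leqslant2$ on $\R\setminus\{0\}$, $k\geqslant2(1-a)$ on $(0,\infty)$, and $k'\geqslant-2$ on $(r_1,\infty)\setminus\{h\}$. The function $u'$ is nonnegative and nondecreasing, and $u'(r)\geqslant2(1-a)(e^r-1)$.
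\end{lemma}

\begin{lemma}\label{lem v}
Under Assumption \ref{A}, $v'$ has a first zero $r_*$ in $[r_1,\infty)$. We have $v'\geqslant0$ on $(0,r_*]$, $v'\leqslant0$ on $[r_*,\infty)$, and
\begin{equation}\label{top}
u''(r_*)=pu'(r_*),\qquad0<(p-1)u'(r_*)\leqslant2.
\end{equation}
Define
\begin{equation}\label{BC}
B_\theta\coloneqq\sqrt{v(r_*)},\qquad A_\theta\coloneqq\frac{u'(r_*)}{pce^{pr_*}},
\end{equation}
with $A_\theta=\infty$ if $c=0$. Then $\theta\mapsto B_\theta$ is continuous on $[0,1]$, $B_0=\Phi_a(p)$ and $B_1=a$. If $pa<1$, then $B_0>a$ and $A_1=(1-a)^p/(1-pa)$.
\end{lemma}

The last lemma says that the first identity in \eqref{generator} is the worst case among all admissible jumps.

\begin{lemma}\label{lem key}
Under Assumption \ref{A}, for all $r\in\R$ and $x\geqslant-a$,
\begin{equation}\label{key}
u\big(r+\ln(1+x)\big)\leqslant u(r)+xu'(r)+x^2.
\end{equation}
\end{lemma}

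\section{Main results}

We first show that $A_\theta$ is an admissible constant on $\mathcal{M}(a,B_\theta)$, and then that it is attained, whether it is finite or not.

\subsection{Upper bound}

\begin{proposition}\label{prop upper}
Let Assumption \ref{A} hold with $pa<1$ and $\theta>0$. For every $M\in\mathcal{M}(a,B_\theta)$, $\mathcal{E}(M)$ is a martingale and satisfies \eqref{RH} with $C=A_\theta<\infty$.
\end{proposition}

\begin{proof}
Here $c>0$. Put
$$
X\coloneqq\mathcal{E}(M)>0,\qquad S_t\coloneqq\sup_{s\leqslant t}X_s,\qquad R\coloneqq r_*+\ln(X/S).
$$
Since $u''$ jumps at $0$, we work with $g(r)\coloneqq\epsilon^{-1}\int_{r-\epsilon}^ru(s)ds$, which is of class $C^2$. By averaging, $g$ satisfies \eqref{key} and $g''-g'\leqslant2$. Also $0\leqslant g'\leqslant u'$, so that $(p-1)g'(r_*)\leqslant2$. For $x,s>0$ define
$$
H(x,s)\coloneqq s^p\Big[g\Big(r_*+\ln\frac xs\Big)+b\Big],\qquad b\coloneqq\frac1pg'(r_*)-g(r_*).
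$$
Direct differentiation gives
\begin{equation}\label{H}
H(s,s)=\frac1pg'(r_*)s^p,\qquad H_s(s,s)=0,\qquad x^2H_{xx}(x,s)\leqslant2s^p.
\end{equation}

We claim that at every time $t$,
\begin{equation}\label{jump}
H(X_t,S_t)-H(X_{t-},S_{t-})-H_x(X_{t-},S_{t-})\Delta X_t\leqslant S_t^p(\Delta M_t)^2.
\end{equation}
If $\Delta M_t\leqslant0$, then $S_t=S_{t-}$, and \eqref{jump} is \eqref{key} for $g$. If $\Delta M_t>0$, consider $\chi(x)\coloneqq H(x,S_{t-}\vee x)$, which is of class $C^1$ by \eqref{H}. For $x>S_{t-}$ we have $\chi''(x)=(p-1)g'(r_*)x^{p-2}\leqslant2x^{p-2}$. Together with \eqref{H}, this gives $\chi''\leqslant2S_t^p/X_{t-}^2$ a.e. on $[X_{t-},X_t]$. Taylor's formula yields \eqref{jump}.

Now apply It\^o's formula to $H(X,S)$. The continuous part of $dS$ is carried by $\{X=S\}$, where $H_s=0$. By \eqref{H} and \eqref{jump},
\begin{equation}\label{Ito}
H(X_t,S_t)\leqslant\frac1pg'(r_*)+\int_0^tS_{s-}^pg'(R_{s-})dM_s+\int_0^tS_s^pd[M]_s.
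\end{equation}
For $j\geqslant1$ let $\sigma=\sigma_j\coloneqq\inf\{t:X_t>j\}\wedge T$, so that $S_\sigma\leqslant j(1+B_\theta)$. The stochastic integral stopped at $\sigma$ has a bounded integrand, and hence mean zero. By \eqref{BMO}, the optional projection of $t\mapsto[M]_T-[M]_{t-}$ is at most $B_\theta^2$. Therefore
$$
\E\int_0^\sigma S_t^pd[M]_t=\E\bigg[[M]_\sigma+\int_{(0,\sigma]}\big([M]_\sigma-[M]_{t-}\big)dS_t^p\bigg]\leqslant B_\theta^2\,\E S_\sigma^p.
$$
Take expectations in \eqref{Ito} and let $\epsilon\downarrow0$. Then $g\to u$ uniformly on $(-\infty,r_*]$ and $b\to v(r_*)=B_\theta^2$. The finite terms $B_\theta^2\,\E S_\sigma^p$ cancel, and we get
$$
\E\big[S_\sigma^pu(R_\sigma)\big]\leqslant\frac1pu'(r_*).
$$
On $(-\infty,r_*]$ we have $(e^{-pr}u)'=pe^{-pr}v\geqslant0$, so $u(r)\geqslant ce^{pr}$ there. Thus $S^pu(R)\geqslant ce^{pr_*}X^p$, and $\E X_{\sigma_j}^p\leqslant A_\theta$ for all $j$. It follows that $X$ is a martingale and, by Fatou's lemma, that $\E X_T^p\leqslant A_\theta$.

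Finally, let $\tau$ be a stopping time and let $D\in\F_\tau$ have positive probability. Under $\mathbb{P}(\cdot|D)$ and in the filtration $(\F_{(\tau+t)\wedge T})$, the process $M_{(\tau+t)\wedge T}-M_\tau$ belongs to $\mathcal{M}(a,B_\theta)$. Hence $\E[(X_T/X_\tau)^p|D]\leqslant A_\theta$, which proves \eqref{RH}.
\end{proof}

\subsection{Extremal martingales}

Let $\Pi$ be a Poisson process of unit rate with respect to some filtration, and let $\tilde\Pi_t\coloneqq\Pi_t-t$. We work on $[0,\infty]$, which a deterministic clock identifies with $[0,T]$.

Define $R$ path by path as follows. It starts from $r_*$. Between the jumps of $\Pi$ it follows $\dot R=y(R)$, except that it stays at $r_*$ whenever it is there. At a jump of $\Pi$ it moves from $R_{t-}$ to $\ell(R_{t-})$. Since $y=0$ on $(-\infty,0]$, $R$ is constant after $\zeta\coloneqq\inf\{t:R_t\leqslant0\}$. Put
\begin{equation}\label{extremal}
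M^\theta_t\coloneqq-\int_0^ty(R_{s-})d\tilde\Pi_s.
\end{equation}

\begin{proposition}\label{prop lower}
Under Assumption \ref{A}, $M^\theta$ has finitely many jumps almost surely, and
$$
-a\leqslant\Delta M^\theta\leqslant0,\qquad\Vert M^\theta\Vert_{BMO}=B_\theta,\qquad\E\,\mathcal{E}_\infty(M^\theta)^p=A_\theta.
$$
In particular, the $p$-th moment is infinite if $\theta=0$.
\end{proposition}

\begin{proof}
Write $M=M^\theta$. By Lemma \ref{lem identities}, a jump of $R$ from a point of $(0,h]$ ends in $(-h,0]$, and a jump from a higher point has size $-h$. In a time interval of length one the drift raises $R$ by at most $a$. So $R$ is absorbed by the end of any such interval in which $\Pi$ has more than $1+(r_*+a)/h$ jumps. Hence $\E\zeta<\infty$ and $R_\zeta\in(-h,0]$. In particular, $M$ has finitely many jumps, and it is square integrable because $\langle M\rangle_\infty\leqslant a^2\zeta$.

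Recall that $y(r_*)=a$. For $g=v$ and $g=u'$, the change of variables formula reads
\begin{equation}\label{Dynkin}
dg(R_t)=\big[\mathcal{L}g(R_t)-ag'(r_*)\one_{\{R_t=r_*\}}\big]dt+\big[g(\ell(R_{t-}))-g(R_{t-})\big]d\tilde\Pi_t.
\end{equation}
Take $g=v$. By \eqref{generator} and $v'(r_*)=0$, the process $v(R)+\langle M\rangle$ is a uniformly integrable martingale. Since $v(R_\zeta)=0$, for every stopping time $\tau$,
$$
\E\big[(M_\infty-M_{\tau-})^2\big|\F_\tau\big]=(\Delta M_\tau)^2+v(R_\tau).
$$
Where $\Delta M_\tau=0$, this is at most $v(r_*)$, with equality for $\tau=0$. Elsewhere $r\coloneqq R_{\tau-}\in(0,r_*]$, and by \eqref{generator} it equals
$$
y(r)^2+v(\ell(r))=v(r)-y(r)v'(r)\leqslant v(r_*).
$$
Thus $\Vert M\Vert_{BMO}=B_\theta$.

Let $X=\mathcal{E}(M)$. Then $d\ln X_t=dR_t+a\one_{\{R_t=r_*\}}dt$, that is,
$$
X_t=S_te^{R_t-r_*},\qquad S_t\coloneqq\exp\Big\{a\int_0^t\one_{\{R_s=r_*\}}ds\Big\}.
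$$
By \eqref{Dynkin}, the drift of $S_t^pu'(R_t)$ is
$$
S_t^p\Big[\mathcal{L}(u')(R_t)+a\big(pu'(r_*)-u''(r_*)\big)\one_{\{R_t=r_*\}}\Big],
$$
which vanishes by \eqref{generator} and \eqref{top}. So $S^pu'(R)$ is a local martingale, bounded by $u'(r_*)S_\infty^p$.

Suppose that $\E X_\infty^p<\infty$. Since $S_\infty\leqslant e^{r_*+h}X_\infty$, this local martingale is uniformly integrable, and
\begin{equation}\label{identity}
u'(r_*)=\E\big[S_\infty^pu'(R_\zeta)\big]=pce^{pr_*}\,\E X_\infty^p.
\end{equation}
If $c=0$, \eqref{identity} contradicts $u'(r_*)>0$, so $\E X_\infty^p=\infty$. If $c>0$, the moment is finite by Proposition \ref{prop upper}, and \eqref{identity} shows that it equals $A_\theta$.
\end{proof}

\subsection{Critical exponent and best constant}

Combining the two propositions, we arrive at the main theorems.

\begin{theorem}\label{thm exponent}
Let $a\in(0,1)$, $p>1$ and $B>0$. Then $C_p(a,B)<\infty$ if and only if $B<\Phi_a(p)$, and in that case $\mathcal{E}(M)$ is a martingale for all $M\in\mathcal{M}(a,B)$. Moreover, there is a purely discontinuous martingale $M$, with finitely many jumps almost surely, such that
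$$
-a\leqslant\Delta M\leqslant0,\qquad\Vert M\Vert_{BMO}=\Phi_a(p),\qquad\E\,\mathcal{E}_T(M)^p=\infty.
$$
\end{theorem}

\begin{theorem}\label{thm constant}
Let $a\in(0,1)$, $p>1$ and $0<B<\Phi_a(p)$.

{\bf(1)} If $B\leqslant a$, then $pB<1$ and
\begin{equation}\label{constant}
C_p(a,B)=\frac{(1-B)^p}{1-pB}.
\end{equation}

{\bf(2)} If $B>a$, then $pa<1$ and $B=B_\theta$ for some $\theta\in(0,1)$. For every such $\theta$ we have $C_p(a,B)=A_\theta$, with $B_\theta$ and $A_\theta$ given by \eqref{BC}.

In both cases, $\E\,\mathcal{E}_T(M)^p=C_p(a,B)$ for some $M\in\mathcal{M}(a,B)$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm exponent} and \ref{thm constant}]
Let $B<\Phi_a(p)$. Suppose first that $B\leqslant a$. Then $pB<1$: this is clear if $pa<1$, and follows from Lemma \ref{lem large p} otherwise. In view of \eqref{reduction}, we apply Propositions \ref{prop upper} and \ref{prop lower} with $B$ in place of $a$ and with $\theta=1$. The values of $B_1$ and $A_1$ in Lemma \ref{lem v} give \eqref{constant} and its attainment.

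Suppose next that $B>a$. Then $pa<1$ by Lemma \ref{lem large p}. Since $B_1=a<B<B_0$, continuity gives $\theta\in(0,1)$ with $B_\theta=B$, and the two propositions apply again. This proves Theorem \ref{thm constant} and the sufficiency in Theorem \ref{thm exponent}.

For the example, take $M^0$ if $pa\leqslant1$. If $pa>1$, take $M^0$ with $a$ replaced by $1/p$; its norm is $1/p=\Phi_a(p)$ by Lemma \ref{lem large p}. The example lies in $\mathcal{M}(a,B)$ for every $B\geqslant\Phi_a(p)$, which proves the necessity.
\end{proof}

\begin{corollary}\label{cor}
For each $a\in(0,1)$, $\Phi_a$ is a decreasing bijection of $(1,\infty)$ onto $(0,\infty)$, and
\begin{equation}\label{two sided}
2(1-a)\Big(\ln\frac{p}{p-1}-\frac1p\Big)\leqslant\Phi_a(p)^2\leqslant2\Big(\ln\frac{p}{p-1}-\frac1p\Big).
\end{equation}
Let $p_*=p_*(a,B)\coloneqq\Phi_a^{-1}(B)$ and $q_*=q_*(a,B)\coloneqq p_*/(p_*-1)$. Then $C_p(a,B)<\infty$ exactly for $p<p_*$, and $p_*=1/B$ if $B\leqslant a$. There is a constant $K_a$, depending only on $a$, such that
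\begin{equation}\label{growth}
K_a^{-1}\leqslant q_*(a,B)\exp\Big\{-\frac{h-a}{a^2}B^2\Big\}\leqslant K_a,\quad\mbox{for all }B>0.
\end{equation}
\end{corollary}

\begin{proof}
The function $k=U_a''-U_a'$ does not depend on $p$, so Lemma \ref{lem k} gives $2(1-a)\leqslant k\leqslant2$ on $(0,\infty)$. Put $q=p/(p-1)$ and $I(r)\coloneqq U_a'(r)-U_a(r)=\int_0^rk(s)ds$. Since $U_a'(r)=\int_0^rk(r-s)e^sds$,
\begin{equation}\label{v formula}
\frac1pU_a'(r)-U_a(r)=I(r)-\frac1qU_a'(r)=\int_0^rk(r-s)\Big(1-\frac{e^s}{q}\Big)ds,\quad r\geqslant0.
\end{equation}
The last factor is positive exactly for $s<\ln q$, and its integral over $[0,\ln q]$ is $\ln q-1/p$. This gives the upper bound in \eqref{two sided}, and the choice $r=\ln q$ gives the lower bound.

By \eqref{Phi}, $\Phi_a^2$ is a finite convex function of $1/p\in(0,1)$, hence continuous. It is strictly increasing in $1/p$, because the supremum is attained at a point where $U_a'>0$. Its limits as $p\downarrow1$ and $p\to\infty$ follow from \eqref{two sided}. The statements on $p_*$ now follow from Theorem \ref{thm exponent} and Lemma \ref{lem large p}.

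For \eqref{growth}, let $O(1)$ denote quantities bounded in terms of $a$ only. By \eqref{U}, $aI'(r)=I(r)-I(r-h)-a^2$ for $r\geqslant a$. So $aI(r)-\int_{r-h}^rI(s)ds+a^2r$ is constant there. As $|I'|\leqslant2$, we obtain
$$
I(r)=\gamma r+O(1),\quad r\geqslant0,\qquad\gamma\coloneqq\frac{a^2}{h-a}.
$$
Also $2(1-a)(e^r-1)\leqslant U_a'(r)\leqslant2(e^r-1)$. At $r=\ln q+s\geqslant0$, the expression \eqref{v formula} therefore lies between
$$
\gamma\ln q+\gamma s-2e^s+O(1)\quad\mbox{and}\quad\gamma\ln q+\gamma s-2(1-a)e^s+O(1).
$$
Hence $\Phi_a(p)^2=\gamma\ln q+O(1)$, which is \eqref{growth}.
\end{proof}

\begin{remark}
If $pB<1$, then \eqref{constant} needs no assumption on the jumps, by \eqref{reduction}. The range $pB<1$ is the one suggested by $\mathcal{E}(M)\leqslant e^M$ and the John--Nirenberg inequality of \cite{SV11}, whose constant would be the larger number $e^{-pB}/(1-pB)$. For $B\geqslant1$ we have $p_*(a,B)\leqslant p_*(a,a)=1/a$. So the exponent in Lemma 2.4 of \cite{LS25} must then depend on $\delta$.
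\end{remark}

\begin{remark}
The square of the right-hand side of \eqref{Kazamaki} is asymptotic to $\ln\frac{p}{p-1}$ as $p\downarrow1$. By \eqref{growth}, criterion \eqref{Kazamaki} thus fails for $p$ near $1$ whenever $a^2<h-a$, for instance when $a=0.7$. In the other direction, \eqref{two sided} shows that the equation $B=\Phi_a(p)$ becomes $e^{B^2/2}=\frac{p}{p-1}e^{-1/p}$ as $a\downarrow0$. This is the known equation for the critical exponent of $A_\infty$ weights with characteristic $e^{B^2/2}$ on an interval; see \cite{Vas04}.
\end{remark}

\section{Applications to stochastic Lipschitz BSDEPs}

In this section the filtration is generated by a Brownian motion $W$ and an independent Poisson random measure $N$ with compensator $\nu(de)dt$, where $\nu$ is a $\sigma$-finite measure on a Polish space $E$. The variational equations in \cite[Section 3.3]{LS25} motivate the linear BSDEP
\begin{equation}\label{BSDEP}
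\left\{
\begin{aligned}
-dY_t&=\Big\{\alpha_tY_t+\beta_tZ_t+\int_E\tilde\beta_{(t,e)}\tilde Z_{(t,e)}\nu(de)+f_t\Big\}dt-Z_tdW_t-\int_E\tilde Z_{(t,e)}\tilde N(de,dt),\\
Y_T&=\xi.
\end{aligned}
\right.
\end{equation}

\begin{assumption}\label{A2}
The coefficients $\alpha,\beta,\tilde\beta$ are predictable, $f$ is progressively measurable, $\xi$ is $\F_T$-measurable, $|\alpha|\leqslant K$, and
$$
M\coloneqq\int_0^\cdot\beta_tdW_t+\int_0^\cdot\int_E\tilde\beta_{(t,e)}\tilde N(de,dt)\in\mathcal{M}(a,B).
$$
\end{assumption}

A solution consists of a c\`adl\`ag adapted process $Y$ and predictable $Z,\tilde Z$ for which
$$
L\coloneqq\int_0^\cdot Z_tdW_t+\int_0^\cdot\int_E\tilde Z_{(t,e)}\tilde N(de,dt)
$$
is a local martingale. Since $M$ has bounded jumps, $\langle M,L\rangle$ exists, and the equation reads $-dY=(\alpha Y+f)dt+d\langle M,L\rangle-dL$. Put $Y_t^*\coloneqq\sup_{s\leqslant t}|Y_s|$ and $\Xi\coloneqq|\xi|+\int_0^T|f_t|dt$.

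The passage from \eqref{RH} to an estimate for \eqref{BSDEP} follows known lines; see Choulli et al. \cite{CKS98} and \cite{DT10}. What Theorem \ref{thm exponent} adds is the exact range of exponents.

\begin{theorem}\label{thm BSDEP}
Let $a\in(0,1)$, $B>0$ and $q_*=q_*(a,B)$.

{\bf(1)} Let Assumption \ref{A2} hold, and let $q_*<q<\infty$ and $\Xi\in L^q$. Then \eqref{BSDEP} has a unique solution with $Y_T^*\in L^q$, and
\begin{equation}\label{estimate}
\E\Big[(Y_T^*)^q+\Big(\int_0^T|Z_t|^2dt+\int_0^T\int_E|\tilde Z_{(t,e)}|^2N(de,dt)\Big)^{\frac q2}\Big]\leqslant C\,\E\,\Xi^q,
\end{equation}
where $C$ depends only on $(q,a,B,K,T)$.

{\bf(2)} Let $\nu(E)=\infty$ and $\alpha=\beta=f=0$. There are a coefficient $\tilde\beta$ satisfying Assumption \ref{A2} and bounded terminal values $\xi_j$ with $\Vert\xi_j\Vert_{q_*}=1$, such that the solutions given by {\bf(1)} satisfy $Y_0^j\to\infty$.
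\end{theorem}

\begin{proof}
(1) Choose $p<p_*$ whose conjugate $p'$ is less than $q$. Then $X=\mathcal{E}(M)$ is a martingale with $\sup_tX_t\in L^p$. Let $\Gamma_t\coloneqq X_t\exp\{\int_0^t\alpha_sds\}$. For any solution, integration by parts shows that $\Gamma Y+\int_0^\cdot\Gamma_sf_sds$ is a local martingale. If $Y_T^*\in L^q$, it has an integrable supremum, so that
\begin{equation}\label{representation}
Y_t=\Gamma_t^{-1}\E\Big[\Gamma_T\xi+\int_t^T\Gamma_sf_sds\Big|\F_t\Big].
\end{equation}
This proves uniqueness.

Conversely, define $Y$ by \eqref{representation}. H\"older's inequality and \eqref{RH} give
$$
|Y_t|\leqslant e^{KT}\E\Big[\frac{X_T}{X_t}\Xi\Big|\F_t\Big]\leqslant e^{KT}C_p(a,B)^{\frac1p}\,\E\big[\Xi^{p'}\big|\F_t\big]^{\frac1{p'}},
$$
and Doob's inequality gives $\Vert Y_T^*\Vert_q\leqslant C\Vert\Xi\Vert_q$. Hence $Y$ is a special semimartingale, with canonical decomposition $Y=Y_0+L+D$. Since $D$ is predictable and the jump times of $M$ are totally inaccessible, $[M,D]=0$. Integration by parts now shows that the predictable finite variation process $D+\int_0^\cdot(\alpha Y+f)dt+\langle M,L\rangle$ is a local martingale, hence zero. Martingale representation provides $(Z,\tilde Z)$.

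It remains to estimate $[L]_T$. As $|\Delta L|\leqslant2Y_T^*$, we may localize by stopping times $\sigma$ with $\lambda\coloneqq\Vert[L]_\sigma^{1/2}\Vert_q<\infty$. Let $V_t\coloneqq\int_0^{t\wedge\sigma}|d\langle M,L\rangle|$. Fefferman's inequality gives
$$
\E[V_T-V_\tau|\F_\tau]\leqslant CB\,\E\big[[L]_\sigma^{1/2}\big|\F_\tau\big]
$$
for all stopping times $\tau$, and the Garsia--Neveu lemma turns this into $\Vert V_T\Vert_q\leqslant C\lambda$ (see \cite[Chapters VI and VII]{DM82} for both). Let $Q\coloneqq\int_0^{\cdot\wedge\sigma}(Y_{t-}/Y_{t-}^*)dL_t$, with $0/0=0$. The Burkholder--Davis--Gundy inequality gives $\Vert Q_T^*\Vert_q\leqslant C\lambda$, and integration by parts gives
$$
\Big|\int_0^\sigma Y_{t-}dL_t\Big|=\Big|\int_0^\sigma Y^*_{t-}dQ_t\Big|\leqslant2Y_T^*Q_T^*.
$$
By It\^o's formula for $Y^2$, we get $[L]_\sigma\leqslant CY_T^*(Y_T^*+\Xi+V_T+Q_T^*)$. The Cauchy--Schwarz inequality yields $\lambda^2\leqslant C\Vert\Xi\Vert_q(\Vert\Xi\Vert_q+\lambda)$. Thus $\lambda\leqslant C\Vert\Xi\Vert_q$, and \eqref{estimate} follows by monotone convergence.

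(2) Choose $E_i\subset E$ with $2^i\leqslant\nu(E_i)<\infty$, and put
$$
G\coloneqq\bigcup_{i\geqslant1}\big(T(1-2^{1-i}),T(1-2^{-i})\big]\times E_i.
$$
The $ds\otimes\nu$-measure $\kappa(t)$ of $G\cap([0,t]\times E)$ is an increasing homeomorphism of $[0,T)$ onto $[0,\infty)$. In the clock $\kappa$, the points of $N$ in $G$ form a Poisson process of unit rate with respect to the time-changed filtration. So the example of Theorem \ref{thm exponent}, for $p=p_*$, is realized by $\tilde\beta_{(t,e)}=-y(R_{\kappa(t)-})\one_G(t,e)$. It has norm $B$, and $X_T\notin L^{p_*}$. The variables
$$
\xi_j\coloneqq\Big(\frac{X_T\wedge j}{\Vert X_T\wedge j\Vert_{p_*}}\Big)^{p_*-1}
$$
satisfy $\Vert\xi_j\Vert_{q_*}=1$, and \eqref{representation} gives $Y_0^j=\E[X_T\xi_j]\geqslant\Vert X_T\wedge j\Vert_{p_*}\to\infty$.
\end{proof}

\begin{remark}
The localization step in Appendix C of \cite{LS25} controls the data of a variational equation in $L^q$ for $1<q<2$. By Theorem \ref{thm BSDEP}, when $\nu(E)=\infty$, estimate \eqref{estimate} holds for some $q<2$ and all coefficients as in Assumption \ref{A2} if and only if $B<\Phi_a(2)$. This threshold equals $1/2$ for $a\geqslant1/2$, and by \eqref{two sided} it never exceeds $\sqrt{2\ln2-1}\approx0.62$. Beyond it, such an estimate requires more information on the coefficients than the BMO norm and the jump bound.
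\end{remark}

\section{Concluding remarks}

We have determined the critical exponent and the best constant in the reverse H\"older inequality on the class $\mathcal{M}(a,B)$, which settles the point raised in Remark 2.2 of \cite{LS25}. The extremal martingales have no Brownian part and no positive jumps. Hence an additional upper bound on the jumps improves neither the exponent nor the constant.

These are worst-case results over the whole class, and the adjoint process of a particular control problem may have higher moments. The counterexample in Theorem \ref{thm BSDEP} uses $\nu(E)=\infty$, and we make no claim of sharpness for a fixed finite L\'evy measure. The corresponding problem for negative moments, that is, for the Muckenhoupt condition, is not treated here.

\appendix

\setcounter{equation}{0}
\renewcommand\theequation{A\arabic{equation}}

\section*{Appendix A: Proof of Lemma \ref{lem identities}}

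\begin{proof}
We use $y\in[0,a]$ as the variable, and write $\ell=\rho(y)+\ln(1-y)$. By \eqref{n} and \eqref{rho},
$$
\frac{d\ell}{dy}=-\frac{y}{(1-y)(1-n)},\qquad\frac{d}{dy}\big[n(1-y)\big]=-\frac{pny}{1-n}=pn(1-y)\frac{d\ell}{dy}.
$$
The first identity gives $\ell<0$ for $y>0$, and in particular $r_1<h$. The second gives $n(1-y)=n(0)e^{p\ell}$, which is the formula for $u(\ell)$ in \eqref{first piece}.

Put $P(y)\coloneqq2y+2n(y)/(p-1)$. For $y>0$, \eqref{u} now gives
\begin{equation}\label{contact}
u(\rho)=u(\ell)+yP-y^2,\qquad u'(\ell)=(1-y)(P-2y).
\end{equation}
Moreover,
\begin{equation}\label{P}
P'=\big(P+2(1-y)\big)\rho',
\end{equation}
since both sides, multiplied by $\frac12(p-1)(1-y)(1-n)$, equal $(p-1+n)(1-y-n)$. Differentiating the first identity in \eqref{contact}, we get
$$
\frac{d}{dy}u(\rho)=(1-y)(P-2y)\Big(\rho'-\frac1{1-y}\Big)+P+yP'-2y=P\rho'.
$$
Thus $u'(\rho)=P$, and \eqref{P} gives $k(\rho)=2(1-y)$. This proves \eqref{first piece}, with left derivatives at $r_1$. On $(0,r_1]$, \eqref{contact} gives $\mathcal{L}u=y^2$ and
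$$
\mathcal{L}(u')=(1-y)(P-2y)-P+y\big(P+2(1-y)\big)=0.
$$

Since $P(0)=pc$, $u'$ is continuous at $0$. On $[r_1,\infty)$, the identity $\mathcal{L}u=y^2$ is the delay equation in \eqref{u}. It holds on both sides of $r_1$, so $u\in C^1(\R)$. Differentiating the delay equation gives $\mathcal{L}(u')=0$ on $[r_1,\infty)$, and the same comparison shows that $u''$ is continuous on $(0,\infty)$. The identity for $v$ follows by linearity.
\end{proof}

\section*{Appendix B: Proof of Lemma \ref{lem k}}

\begin{proof}
We have $k(r)=2n(0)e^{pr}\in[0,2]$ for $r<0$, and $k=2(1-y)\in[2(1-a),2]$ on $(0,r_1]$. For $r\geqslant r_1$, the identity $au''(r)=u'(r)-u'(r-h)$ gives $ak(r)=e^{-h}u'(r)-u'(r-h)$. Since $(e^{-s}u'(s))'=e^{-s}k(s)$, this can be written as
\begin{equation}\label{average}
k(r)=\frac1a\int_{r-h}^re^{r-h-s}k(s)ds,\quad r\geqslant r_1.
\end{equation}
The weight in \eqref{average} is bounded by $1/a$ and has total mass one. Hence $(k(r)-2)^+\leqslant a^{-1}\int_{r_1}^r(k(s)-2)^+ds$, and Gronwall's inequality gives $k\leqslant2$.

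Differentiating \eqref{average}, we obtain
\begin{equation}\label{k delay}
ak'(r)=k(r)-k(r-h),\quad r>r_1,\ r\neq h.
\end{equation}
For $r\in[r_1,h)$, \eqref{first piece} gives $k(r-h)=2\theta(1-pa)(1-a)e^{p(r-r_1)}$. Solving \eqref{k delay} with $k(r_1)=2(1-a)$ yields
$$
k(r)=2(1-a)\Big[\theta e^{p(r-r_1)}+(1-\theta)e^{(r-r_1)/a}\Big],\quad r\in[r_1,h].
$$
So $k'\geqslant0$ on $(r_1,h)$ and $k\geqslant2(1-a)$ on $(0,h]$. By \eqref{average} and Gronwall's inequality for $(2(1-a)-k)^+$, the lower bound extends to $(0,\infty)$. For $r>h$, \eqref{k delay} then gives $ak'(r)\geqslant2(1-a)-2=-2a$.

The statements on $u'$ follow from $u'(r)=\int_{-\infty}^re^{r-s}k(s)ds$ and $u''=u'+k$.
\end{proof}

\section*{Appendix C: Proof of Lemma \ref{lem v}}

\begin{proof}
We have $pv'=k-(p-1)u'$. By \eqref{first piece},
\begin{equation}\label{v prime}
pv'=2(1-n-py)\geqslant0\quad\mbox{on }(0,r_1].
\end{equation}
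By Lemma \ref{lem k}, $v'(r)<0$ as soon as $(p-1)(1-a)(e^r-1)>1$. So $r_*$ exists and is bounded uniformly in $\theta$. Moreover, $v'\geqslant0$ on $(0,r_*]$, and \eqref{top} follows from $v'(r_*)=0$ and Lemma \ref{lem k}.

For $r\geqslant r_1$, \eqref{generator} reads $av'(r)=\int_{r-h}^rv'(s)ds-a^2$. Subtracting the same identity at $r_*$, we get for $r\geqslant r_*$
$$
av'(r)=\int_{r-h}^rv'(s)ds-\int_{r_*-h}^{r_*}v'(s)^+ds\leqslant\int_{r_*}^rv'(s)^+ds.
$$
By Gronwall's inequality, $v'\leqslant0$ on $[r_*,\infty)$. Thus $B_\theta^2=\max v$, and in particular $B_0=\Phi_a(p)$.

The quantities $n$, $c$, $\rho$ and $y(\cdot)$ depend continuously on $\theta$. By \eqref{u} and \eqref{first piece}, so do $u$ and $u'$, uniformly on compact sets, because the delay equation is solved there by finitely many applications of the variation of constants formula. As $r_*$ is uniformly bounded, $B_\theta$ is continuous in $\theta$.

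If $\theta=1$, then \eqref{v prime} gives $r_*=r_1$. Since $v(\ell(r_1))=0$, \eqref{generator} gives $v(r_1)=a^2$. By \eqref{first piece},
$$
u'(r_1)=\frac{2(1-a)}{p-1},\qquad ce^{pr_1}=(1-a)^{-p}u(\ell(r_1))=\frac{2(1-pa)(1-a)^{1-p}}{p(p-1)},
$$
which gives $A_1$. Finally, if $pa<1$, the choice $r=a$ in \eqref{Phi} gives $B_0^2\geqslant2a/p-a^2>a^2$.
\end{proof}

\section*{Appendix D: Proof of Lemma \ref{lem key}}

\begin{proof}
With $z=-x$, we have to show that
$$
F(r,z)\coloneqq u\big(r+\ln(1-z)\big)-u(r)+zu'(r)-z^2\leqslant0,\quad r\in\R,\ z\leqslant a.
$$
The function $F(r,\cdot)$ is of class $C^1$, and $F(r,0)=F_z(r,0)=0$. Except at $z_0\coloneqq1-e^{-r}$,
\begin{equation}\label{Fzz}
F_{zz}(r,z)=\frac{k(r+\ln(1-z))}{(1-z)^2}-2.
\end{equation}
For $z\leqslant0$ this is nonpositive by Lemma \ref{lem k}, so $F\leqslant0$. Let $z\in[0,a]$ from now on.

{\it Case 1: $r\leqslant0$.} Here $F_{zz}+2=2n(0)e^{pr}(1-z)^{p-2}\leqslant2(1-pa)/(1-a)\leqslant2$. So $F(r,\cdot)$ is concave, and $F\leqslant0$.

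{\it Case 2: $0<r\leqslant r_1$.} Write $y=y(r)$. Then $z_0<y\leqslant a$, because $\ell(r)<0$. By \eqref{contact}, $F(r,y)=F_z(r,y)=0$. For $z\in(z_0,a]$, \eqref{first piece} and Bernoulli's inequality give
$$
F_{zz}(r,z)+2=2n(y)\frac{(1-z)^{p-2}}{(1-y)^{p-1}}\leqslant\frac{2(1-pa)}{(1-a)^p}\leqslant2.
$$
Thus $F(r,\cdot)$ is concave on $[z_0,a]$, with maximum $0$ at $y$. In particular, $F(r,z_0)\leqslant0$.

Since $k$ is positive and decreasing on $(0,r_1]$, \eqref{Fzz} is increasing in $z\in(0,z_0)$. So there is $z_1\in[0,z_0]$ such that $F(r,\cdot)$ is concave on $[0,z_1]$ and convex on $[z_1,z_0]$. On the first interval $F\leqslant0$ because $F(r,0)=F_z(r,0)=0$. On the second $F\leqslant0$ because this holds at both ends.

{\it Case 3: $r>r_1$.} On the boundary of the half-strip $[r_1,\infty)\times[0,a]$ we know that $F\leqslant0$. Indeed, $F(r,0)=0$, $F(r,a)=0$ by \eqref{u}, and $F(r_1,\cdot)\leqslant0$ by Case 2. We restrict $F$ to a segment of slope one crossing the half-strip. Fix $d\in\R$ and put
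$$
r=d+z,\qquad s=d+z+\ln(1-z),\qquad\varphi(z)=F(d+z,z),
$$
for those $z\in[0,a]$ with $d+z\geqslant r_1$. Since $ds/dz=-z/(1-z)$,
$$
\varphi'(z)=zJ(z),\qquad J(z)\coloneqq u''(r)-2-\frac{u'(s)}{1-z}.
$$
The function $J$ is continuous and piecewise $C^1$. Except at the at most two points where $r=h$ or $s=0$, Lemma \ref{lem k} gives
$$
J'(z)-J(z)=k'(r)+2+\frac{z}{(1-z)^2}k(s)\geqslant0.
$$
Hence $e^{-z}J(z)$ is nondecreasing, and $\varphi'$ can change sign only from negative to positive. So $\varphi$ attains its maximum at an end of the segment, where it is nonpositive. These segments cover the half-strip, and \eqref{key} follows.
\end{proof}

\end{document}
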